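# A STABLE PROXIMAL-TYPE METHOD FOR PSEUDO-MONOTONE VARIATIONAL INEQUALITIES AND THE COST OF STABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a monotone variational inequality, the proximal step gives an approximate solution that is a Lipschitz function of the operator. For pseudo-monotone operators this step may have no continuous branch. We construct a substitute for Lipschitz pseudo-monotone operators on a real Hilbert space and bounded feasible sets. It selects an $\varepsilon$-solution with Lipschitz constant $\exp(O(\log^2(2/\varepsilon)))$, and it is computed to accuracy $\eta$ with $\mathrm{poly}(1/\varepsilon)\log(2/\eta)$ exact operator evaluations. Neither bound depends on the dimension. We then determine, on a ball and for fixed small $\varepsilon$, how many evaluations a deterministic method needs if its output may jump by at most $\eta$. The number is bounded for monotone operators. It is of order $\log(1/\eta)$ for pseudo-monotone operators in infinite dimension. For quasimonotone operators with a Minty solution and fixed small $\eta$, it is exponential in the dimension. The exponential lower bound also holds for pseudo-monotone operators evaluated with arbitrarily small errors.

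**Keywords.** Variational inequality, Pseudo-monotone operator, Proximal-type method, Lipschitz selection, Oracle complexity.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with diameter at most $D$, and let $A:H\to H$ be $L$-Lipschitz. The problem $\mathrm{VI}(A,C)$ asks for $x^*\in C$ such that

$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

We call $x\in C$ an *$\varepsilon$-solution* if

$$\operatorname{res}_A(x):=\|x-P_C(x-L^{-1}Ax)\|\le\varepsilon D.\tag{1.2}$$

The basic method for finding such a point is Korpelevich's extragradient iteration [1],

$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=P_C(x_n-\tau Ay_n).\tag{1.3}$$

Its descendants include the subgradient extragradient method [2] and alternated inertial methods [3, 4]. One of the first $O(\varepsilon^{-2})$ iterates of (1.3) is an $\varepsilon$-solution whenever the problem has a Minty solution [5]. This guarantee makes no distinction between monotone operators, pseudo-monotone operators, and quasimonotone operators with a Minty solution.

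One also wants nearly equal problems to receive nearly equal answers. For monotone $A$ this is provided by the proximal step [6], which maps $x\in C$ to the point $x^+\in C$ satisfying

$$\langle Ax^++\gamma^{-1}(x^+-x),\,y-x^+\rangle\ge0,\qquad\forall y\in C.\tag{1.4}$$

The point $x^+$ is a Lipschitz function of $(A,x)$, and it is an $\varepsilon$-solution when $\gamma=1/(\varepsilon L)$. The stability of first-order methods in convex minimization is studied in [7, 8]. Zhang, Yang, Karbasi and He [9] obtain fast reproducible methods for convex and convex-concave problems by solving regularized problems such as (1.4) accurately.

For pseudo-monotone $A$, the Tikhonov and proximal schemes still have convergence theorems [10, 11]. However, the subproblem (1.4) is no longer well posed, and it may have no continuous branch of solutions (Example 5.1). Stopping an iteration when the residual becomes small also produces jumps (Example 5.2).

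**Motivation and proposed approach.** Jiang, Song, Islam and Peng [4] design their method for pseudo-monotone problems to imitate the stabilizing effect of (1.4) at low cost, and they study its weak convergence. This suggests a more basic question: can pseudo-monotone problems be solved both efficiently and stably with respect to the data?

We answer this question as follows.

- For operators that are Lipschitz and pseudo-monotone on $H$, there is a Lipschitz selection of $\varepsilon$-solutions. It is computed to accuracy $\eta D$ with $\mathrm{poly}(1/\varepsilon)\log(2/\eta)$ exact evaluations in every dimension (Theorem 4.1).
- The factor $\log(1/\eta)$ is necessary for deterministic methods in high dimension, whichever selection they approximate (Theorem 4.2).
- For quasimonotone operators with a Minty solution, or with inexact evaluations, a stable deterministic method needs exponentially many evaluations in the dimension (Theorem 4.3).

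The lower bounds hold on a ball at a fixed accuracy. Stability therefore separates the three classes. To our knowledge, no dimension-free Lipschitz selection was previously available in the pseudo-monotone case.

The construction replaces the proximal term by ball constraints, which preserve pseudo-monotonicity. Ball subproblems have been used for acceleration in convex minimization [12]. Here their solutions are stable as long as they are *not* approximate solutions of the original problem. We use these stable points to confine an approximate solution, which may itself be unstable, to a region that shrinks geometrically.

Section 2 fixes the notation. Section 3 presents the algorithm and studies its subproblems. Section 4 proves the main theorems, Section 5 gives two examples, and Section 6 concludes.

## 2. PRELIMINARIES

We write $B(c,r)$ for a closed ball, $\mathrm{Sol}(A,K)$ for the solution set of $\mathrm{VI}(A,K)$, and $\|A-A'\|_C:=\sup_{x\in C}\|Ax-A'x\|$.

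**Definition 2.1.** An operator $A:H\to H$ is

(a) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;

(b) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$;

(c) *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.

A point $z\in K$ is a *Minty solution* on $K$ if $\langle Ax,x-z\rangle\ge0$ for all $x\in K$.

**Definition 2.2.** An *$N$-evaluation method* is a deterministic procedure that evaluates $A$ at $N$ points of $H$ and returns $T(A)\in C$. Each query and the output are arbitrary functions of the earlier answers. Operations that do not involve $A$, including projections, are not counted. The method is *$\eta$-stable* on a class of operators if there is $\delta>0$ such that, within the class,

$$\|A-A'\|_C\le\delta\quad\Longrightarrow\quad\|T(A)-T(A')\|\le\eta.$$

**Lemma 2.1** ([13])**.** *If $A$ is continuous and pseudo-monotone and $K$ is nonempty, bounded, closed and convex, then $\mathrm{Sol}(A,K)$ is nonempty and equals the set of Minty solutions on $K$.*

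**Lemma 2.2.** *Let $L=1$, $x,x'\in C$ and $p=P_C(x-Ax)$. Then:*

*(a) $|\operatorname{res}_A(x)-\operatorname{res}_{A'}(x')|\le2\|x-x'\|+\|A-A'\|_C$;*

*(b) $\operatorname{res}_A(x)\le\|Ax\|$ and $\langle Ax,x-p\rangle\ge\operatorname{res}_A(x)^2$;*

*(c) if $\langle Ax+b,y-x\rangle\ge0$ for all $y\in C$, then $\operatorname{res}_A(x)\le\|b\|$.*

*Proof.* The map $(x,g)\mapsto x-P_C(x-g)$ is nonexpansive in each variable, which gives (a). It vanishes at $(x,0)$, and in case (c) also at $(x,Ax+b)$. This gives (c) and the first part of (b). The second part is the projection inequality $\langle x-Ax-p,x-p\rangle\le0$. □

## 3. PROPOSED ALGORITHM

We work under two assumptions.

**Condition 1.** *$C\subset H$ is nonempty, closed and convex, with diameter at most $D$.*

**Condition 2.** *$A$ is pseudo-monotone and $L$-Lipschitz on $H$, and $\|Ax\|\le LD$ on $C$.*

The last inequality can always be arranged by increasing $L$. Weak continuity is not assumed. By rescaling, **we take $L=D=1$ in this section and in Lemmas 4.1–4.3.** Then $x\mapsto\langle Ax,x-y\rangle$ is $2$-Lipschitz on $C$ for every $y\in C$.

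Fix $\varepsilon\in(0,1]$ and set

$$\theta=\frac{\varepsilon}{16},\quad m=\lceil2\theta^{-3}\rceil,\quad J=\Big\lceil\log_{3/2}\frac4\varepsilon\Big\rceil,\quad R_n=\Big(\frac23\Big)^n,\quad\sigma_n=\frac{4\theta}{3^nm},$$

$$\sigma=\sigma_J,\qquad\gamma=\sigma^4,\qquad\ell=1+J/\gamma,\qquad\Gamma=8\ell/\theta.$$

Thus $\theta\le1/16$, $\sigma\le\theta^4/40$, and $R_n>4\theta$ for $n<J$. Let $\chi$ equal $0$ on $[0,4\theta]$, equal $1$ on $[5\theta,\infty)$, and be affine in between.

Let $\mathcal B$ be a list of at most $J$ balls $B_j=B(c_j,r_j)$ with centers in $C$. A point $y\in C$ has *depth $s$* in $\mathcal B$ if $\|y-c_j\|\le r_j-s$ for all $j$. We call $\mathcal B$ a *system* if some point has depth $\sigma$, and we put

$$K(\mathcal B)=C\cap\bigcap_jB_j,\qquad F=A+\frac1\gamma\sum_j(I-P_{B_j}).$$

The operator $F$ is $\ell$-Lipschitz. Solutions of $\mathrm{VI}(F,C)$ are called *penalized solutions* for $\mathcal B$.

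**Algorithm 1**

> Given $x\in C$, let $y_0=x$ and let $\mathcal B_0$ be empty. For $n=0,\dots,J-1$:
>
> **Step 1.** For $i=1,\dots,m$, put $\rho_i=iR_n/m$, take a penalized solution $z_i$ for $\mathcal B_n\cup\{B(y_n,\rho_i)\}$, and put $\chi_i=\chi(\operatorname{res}_A(z_i))$. Set $z_0=y_n$, $\rho_0=\rho_1$, $\chi_0=1$.
>
> **Step 2.** For $i=0,\dots,m$, put $M_i=\max_{l\ge i}\chi_l$ and $\omega_i=M_i-M_{i+1}$, where $M_{m+1}=0$.
>
> **Step 3.** With $\bar\rho=\sum_i\omega_i\rho_i$ and $\bar z=\sum_i\omega_iz_i$, set
> $$\mathcal B_{n+1}=\mathcal B_n\cup\{B(y_n,\bar\rho)\},\qquad y_{n+1}=\tfrac12(y_n+\bar z).$$
>
> Return $S(A,x):=y_J$.

The weights $\omega_i$ are nonnegative and sum to one. The radius $\bar\rho$ is a continuous version of the last radius at which the residual is large.

We first study the subproblems. Moving toward a point of depth $\sigma$ shows that, for $x\in C$ and $t\ge0$,

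$$\|x-c_j\|\le r_j+t\ \ \forall j\quad\Longrightarrow\quad\operatorname{dist}(x,K(\mathcal B))\le t/\sigma.\tag{3.1}$$

Slater's condition holds for every system. Hence $z\in K(\mathcal B)$ solves $\mathrm{VI}(A,K(\mathcal B))$ if and only if it has a *multiplier*. This is a vector $\lambda\ge0$, with $\lambda_j=0$ unless $\|z-c_j\|=r_j$, such that

$$\Big\langle Az+\sum_j\lambda_je_j,\,x-z\Big\rangle\ge0\quad\forall x\in C,\qquad e_j=\frac{z-c_j}{r_j}.\tag{3.2}$$

We write $|\lambda|=\sum_j\lambda_j$.

**Lemma 3.1.** *Let $A,A'$ satisfy Condition 2 and let $\mathcal B,\mathcal B'$ be systems. Suppose that $K=K(\mathcal B)$ and $K'=K(\mathcal B')$ are at Hausdorff distance at most $h$. If $z\in\mathrm{Sol}(A,K)$ has multiplier $\lambda$ and $z'\in\mathrm{Sol}(A',K')$, then*

$$\operatorname{res}_A(z)\le|\lambda|\le1/\sigma,\qquad\langle Az,x-z\rangle\ge\tfrac12|\lambda|\,\|x-z\|^2\quad\forall x\in K,\tag{3.3}$$

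$$\min\{|\lambda|,1\}\,\|z-z'\|^2\le2\|A-A'\|_C+8h.\tag{3.4}$$

*In particular, $\mathrm{Sol}(A,K)=\{z\}$ if $\lambda\ne0$, and so whenever $\operatorname{res}_A(z)>0$.*

*Proof.* Lemma 2.2(c) gives $\operatorname{res}_A(z)\le|\lambda|$. If $y$ has depth $\sigma$ and $\lambda_j>0$, then $\langle e_j,z-y\rangle\ge\sigma$. Thus (3.2) gives $\sigma|\lambda|\le\langle Az,y-z\rangle\le1$. If $\lambda_j>0$, we also have $r_j\le1$ and

$$\langle e_j,z-x\rangle\ge\frac{\|x-z\|^2}{2r_j},\qquad\forall x\in B_j.$$

This proves (3.3).

Choose $x'\in K'$ within $h$ of $z$, and $x\in K$ within $h$ of $z'$. From $\langle A'x',x'-z'\rangle\ge0$ we get $\langle A'z,z-z'\rangle\ge-2h$. Therefore

$$\langle Az,x-z\rangle\le\|A-A'\|_C+3h.$$

Now (3.4) follows from (3.3) and $\|z-z'\|^2\le\|z-x\|^2+2h$. □

For a vector $t\ge0$, let $\mathcal B+t$ be the system with radii $r_j+t_j$.

**Lemma 3.2.** *Every system $\mathcal B$ has a penalized solution. Each penalized solution $z$ solves $\mathrm{VI}(A,K(\mathcal B+t))$, where $t_j=\operatorname{dist}(z,B_j)$, and*

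$$\gamma\operatorname{res}_A(z)\le\sum_jt_j\le\sigma^3.\tag{3.5}$$

*If $x\in\mathrm{Sol}(A,K(\mathcal B))$ and one of $x,z$ has residual at least $\theta$, then $\|x-z\|\le\theta^3$.*

*Proof.* By (3.2), $z$ is a penalized solution exactly when, for some $t\ge0$, it solves $\mathrm{VI}(A,K(\mathcal B+t))$ with multiplier $t/\gamma$. In that case $t_j=\operatorname{dist}(z,B_j)$, and (3.3) gives (3.5). By (3.1), the sets $K(\mathcal B)$ and $K(\mathcal B+t)$ are at Hausdorff distance at most $\sigma^2$. The last assertion follows from (3.4), since $8\sigma^2/\theta\le\theta^6$.

For existence, let $\Delta=\{t\ge0:\sum_jt_j\le\sigma^3\}$. For $t\in\Delta$, let $\Psi(t)$ consist of the vectors $\gamma\lambda$, where $\lambda$ is a multiplier of some solution on $K(\mathcal B+t)$. This is a nonempty subset of $\Delta$. It is convex, because either it is $\{0\}$ or the solution is unique.

To see that $\Psi$ has closed graph, let $t^k\to t$, and let $z^k$ be corresponding solutions with multipliers $\lambda^k\to\lambda$. Take a solution $z$ for $t$, with multiplier $\lambda^*$. If $\lambda\ne0$ or $\lambda^*\ne0$, then (3.1) and (3.4) give $z^k\to z$, and we pass to the limit in (3.2). Otherwise $\lambda=\lambda^*$. In both cases $\gamma\lambda\in\Psi(t)$. Kakutani's fixed point theorem now provides $t\in\Psi(t)$. □

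The next lemma is a nonsmooth version of a familiar mechanism. A differentiable pseudo-monotone operator has a positive semidefinite Jacobian on the hyperplane orthogonal to $Az$ [14], and a stiff penalty controls the remaining direction.

**Lemma 3.3.** *If $z$ is a penalized solution with $\operatorname{res}_A(z)\ge\theta$, then*

$$\langle Fx,x-z\rangle\ge\frac\theta8\|x-z\|^2,\qquad\forall x\in C\cap B(z,\theta/8).$$

*Proof.* Put $v=x-z$, $s=\|v\|$ and $a=\langle Az,v\rangle$. Let $\tilde x$ be the projection of $x$ onto $z+(Az)^\perp$. Since $\|Az\|\ge\theta$, we have $\|x-\tilde x\|\le|a|/\theta$, and clearly $\|\tilde x-z\|\le s$. Pseudo-monotonicity gives $\langle A\tilde x-Az,\tilde x-z\rangle\ge0$. Hence

$$\langle Ax-Az,v\rangle\ge\langle Ax-Az,x-\tilde x\rangle+\langle Ax-A\tilde x,\tilde x-z\rangle\ge-\frac{2|a|s}{\theta}.\tag{3.6}$$

Set

$$w_j=z-P_{B_j}z,\qquad p_j=P_{B_j}x-P_{B_j}z,\qquad q_j=v-p_j,\qquad k_j=-\langle w_j,p_j\rangle.$$

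Then $\|w_j\|=t_j$, and the ball inequality used in Lemma 3.1 gives $k_j\ge t_j\|p_j\|^2/2$. Since $\langle x-P_{B_j}x,p_j\rangle\ge0$, we obtain from (3.5) that

$$Q:=\frac1\gamma\sum_j\langle q_j,v\rangle\ge\frac1\gamma\sum_j(\|q_j\|^2+k_j)\ge\frac{s^2}{4\gamma}\sum_jt_j\ge\frac{\theta s^2}4.$$

Let $b=\gamma^{-1}\sum_j\langle w_j,v\rangle=\gamma^{-1}\sum_j(\langle w_j,q_j\rangle-k_j)$. The Cauchy–Schwarz inequality and (3.5) give

$$|b|\le\sigma^3\gamma^{-1/2}\sqrt Q+Q=\sigma\sqrt Q+Q.$$

Moreover, $a+b=\langle Fz,v\rangle\ge0$. Thus $E:=a+b+Q$ satisfies $E\ge\theta s^2/4$ and $|a|\le E+\sigma\sqrt E$. By (3.6),

$$\langle Fx,v\rangle=E+\langle Ax-Az,v\rangle\ge E\Big(1-\frac{2s}\theta-\frac{4\sigma}{\theta^{3/2}}\Big)\ge\frac E2.\qquad\square$$

The *distance* between two systems of equal length is $\max_j(\|c_j-c_j'\|+|r_j-r_j'|)$.

**Lemma 3.4.** *Let $z,z'$ be penalized solutions for $(A,\mathcal B)$ and $(A',\mathcal B')$, where both operators satisfy Condition 2. Suppose that $\|A-A'\|_C\le\delta$ and that the systems are at distance at most $\delta$. If one of the two residuals is at least $\theta$, then $\|z-z'\|\le\Gamma\delta$. In all cases,*

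$$|\chi(\operatorname{res}_A(z))-\chi(\operatorname{res}_{A'}(z'))|\le3\Gamma\delta/\theta.\tag{3.7}$$

*Proof.* By symmetry, assume $\operatorname{res}_A(z)\ge\theta$. If $\delta>\sigma^3$, then $\Gamma\delta\ge1$ and there is nothing to prove. Otherwise, by (3.1) and (3.5), the two enlarged sets of Lemma 3.2 are at Hausdorff distance at most $2\sigma^2$. So (3.4) gives $\theta\|z-z'\|^2\le18\sigma^2$, and $\|z-z'\|\le\theta/8$.

The vector $x-P_{B(c,r)}x$ is $1$-Lipschitz in $c$ and in $r$, so $\|F-F'\|_C\le\ell\delta$. Since $\langle F'z',z'-z\rangle\le0$, Lemma 3.3 yields

$$\frac\theta8\|z-z'\|^2\le\langle Fz'-F'z',z'-z\rangle\le\ell\delta\|z-z'\|.$$

This proves the first claim, and (3.7) follows from Lemma 2.2(a). If both residuals are below $\theta$, the left side of (3.7) is zero. □

For $i\ge1$, the inequality $\omega_i>0$ implies $\chi_i>0$. Lemma 3.4 with $\delta=0$ therefore shows that the choices made in Step 1 do not affect Step 3.

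We now compute the quantities in Step 1. The first step below is a normalized projection iteration, as in quasiconvex minimization. The estimate for the last step is the usual one for strongly pseudo-monotone problems; compare [15].

**Algorithm 2**

> Given a system $\mathcal B$ and $\xi\in(0,1)$, let $K=K(\mathcal B)$.
>
> **Step 1.** From any $u\in K$, repeat $u\leftarrow P_K(u-\tau Au/\|Au\|)$, with $\tau=\theta\sigma^2/5$ and $0/0=0$, for $T_1=\lceil13(\theta\sigma)^{-2}\log(2/\sigma^2)\rceil$ steps.
>
> **Step 2.** If $\operatorname{res}_A(u)<2\theta$ or $\max_{y\in K}\langle Au,u-y\rangle>2\sigma$, return $(\hat\chi,\hat z)=(0,u)$.
>
> **Step 3.** From $v=u$, repeat $v\leftarrow P_C(v-\alpha Fv)$, with $\alpha=\theta/(8\ell^2)$, for $T_2=\lceil4\Gamma^2\log(1/\xi)\rceil$ steps. Return $(\hat\chi,\hat z)=(\chi(\operatorname{res}_A(v)),v)$.

**Lemma 3.5.** *Let $z$ be a penalized solution for $\mathcal B$. Then $|\hat\chi-\chi(\operatorname{res}_A(z))|\le2\xi/\theta$, and $\|\hat z-z\|\le\xi$ whenever $\hat\chi>0$.*

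*Proof.* Fix $x\in\mathrm{Sol}(A,K)$. We first show that the result $u$ of Step 1 satisfies

$$\operatorname{res}_A(x)\ge\theta\quad\Longrightarrow\quad\|u-x\|\le\sigma.\tag{3.8}$$

In this case $x$ is the only solution on $K$ and $Ax\ne0$, so $A$ has no zero in $K$. For $y\in K$, put $g=Ay/\|Ay\|$, $\kappa=\theta\|y-x\|^2/5$ and $x'=x+\kappa g$. By (3.3),

$$\langle Ax',y-x'\rangle\ge\tfrac\theta2\|y-x\|^2-\kappa(2+\kappa)\ge0.$$

Pseudo-monotonicity gives $\langle g,y-x\rangle\ge\kappa$. Consequently

$$\|P_K(y-\tau g)-x\|^2\le(1-2\tau\theta/5)\|y-x\|^2+\tau^2.$$

Iterating gives $\|u-x\|^2\le e^{-2\tau\theta T_1/5}+5\tau/(2\theta)\le\sigma^2$, which is (3.8).

*Case 1: the algorithm stops in Step 2.* Suppose that $\operatorname{res}_A(z)>4\theta$. Lemma 3.2 gives $\operatorname{res}_A(x)\ge3\theta$. By (3.8), neither stopping condition can then hold. Hence $\chi(\operatorname{res}_A(z))=0=\hat\chi$.

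*Case 2: the algorithm reaches Step 3.* Put $s=\|u-x\|$, $c=(u+x)/2$, $\kappa=s^2/8$ and $p=P_C(u-Au)$. A ball $B_j$ with $r_j\ge1$ contains $C$, and for the other balls $\|c-c_j\|\le r_j-\kappa$. Hence $c+\kappa(p-c)\in K$. Using $\langle Au,u-x\rangle\ge0$ and Lemma 2.2(b), we get

$$2\sigma\ge\langle Au,(1-\kappa)(u-c)+\kappa(u-p)\rangle\ge4\kappa\theta^2.$$

Thus $s\le\theta/3$ and $\operatorname{res}_A(x)\ge\theta$. Now (3.8) and Lemma 3.2 give $\|u-z\|\le\theta/16$, so $\operatorname{res}_A(z)\ge\theta$.

Let $v\in C\cap B(z,\theta/16)$ and $v^+=P_C(v-\alpha Fv)$. Then $\|v^+-z\|\le(1+\alpha\ell)\|v-z\|\le\theta/8$. The projection inequality, Lemma 3.3 at $v^+$, and Young's inequality give

$$\begin{aligned}\|v^+-z\|^2&\le\|v-z\|^2-\|v^+-v\|^2-2\alpha\langle Fv,v^+-z\rangle\\&\le\|v-z\|^2-(\alpha\theta/4-\alpha^2\ell^2)\|v^+-z\|^2.\end{aligned}$$

The last coefficient equals $\Gamma^{-2}$. So $\|\hat z-z\|\le\xi$, and Lemma 2.2(a) gives the bound on $\hat\chi$. □

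## 4. STABILITY AND COMPLEXITY ANALYSIS

A *state of level $n$* is a pair $(\mathcal B,y)$, where $\mathcal B$ is a system of $n$ balls and $y$ has depth $\sigma_n$ in it. The distance between two states is the larger of $\|y-y'\|$ and the distance between their systems. Since $\rho_i\ge\sigma_0$, Step 1 of Algorithm 1 involves only systems when it starts from a state.

**Lemma 4.1.** *One iteration of Algorithm 1 maps a state of level $n$ to a state of level $n+1$. This remains true if Step 1 is carried out by Algorithm 2 with $\xi\le\sigma^3$.*

*Proof.* Each point $z_i$ or $\hat z_i$ with positive weight lies in $C$ and within $2\sigma^3$ of every ball of its system. By convexity,

$$\|y_{n+1}-c_j\|\le r_j-\sigma_n/2+\sigma^3,\qquad\|y_{n+1}-y_n\|\le\bar\rho/2+\sigma^3.$$

Since $\bar\rho\ge\sigma_n$ and $\sigma^3\le\sigma_n/6$, the point $y_{n+1}$ has depth $\sigma_n/3$ in $\mathcal B_{n+1}$. □

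**Lemma 4.2.** *For $n=0,\dots,J$ there is $x_n^*\in\mathrm{Sol}(A,K(\mathcal B_n))$ such that*

$$\operatorname{res}_A(x_n^*)\le8\theta,\qquad\|x_n^*-y_n\|\le R_n.$$

*Proof.* For $n=0$, take any solution of $\mathrm{VI}(A,C)$. Assume the claim for some $n<J$. Translate so that $y_n=0$, and write $R=R_n$, $K=K(\mathcal B_n)$ and $K_\rho=K\cap B(0,\rho)$. We must find a suitable $w\in\mathrm{Sol}(A,K_{\bar\rho})$.

*The residual.* If $\chi_m=1$, then $\bar\rho=R$, and we take $w=x_n^*$. Otherwise $\bar\rho<R$. Let $w$ be any solution on $K_{\bar\rho}$, and let $i$ be the least index with $\rho_i>\bar\rho$.

We have $\chi_i<1$, since $\chi_i=1$ would place all the weight on indices at least $i$. Thus $\operatorname{res}_A(z_i)<5\theta$. Radial scaling shows that $K_{\bar\rho}$ and $K_{\rho_i}$ are at Hausdorff distance at most $1/m$. Hence $K_{\bar\rho}$ is within $1/m+\sigma^2\le\theta^3$ of the enlarged set on which $z_i$ is a solution. If $\operatorname{res}_A(w)>8\theta$, then (3.4) gives $\|w-z_i\|\le\theta$, so $\operatorname{res}_A(w)<7\theta$, a contradiction. Therefore $\operatorname{res}_A(w)\le8\theta$.

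*Comparison of two radii.* Let $\rho_1\le\rho\le\rho'$, $x\in\mathrm{Sol}(A,K_\rho)$ and $x'\in\mathrm{Sol}(A,K_{\rho'})$, and suppose that one of $x,x'$ has positive residual. We claim that

$$x=x'\qquad\text{or}\qquad\langle x,x'\rangle\ge\rho^2.\tag{4.1}$$

Let $\lambda_0$ be the component of a multiplier of $x$ that belongs to $B(0,\rho)$. By (3.2),

$$\langle Ax+\lambda_0x/\rho,\,y-x\rangle\ge0,\qquad\forall y\in K.$$

If $\lambda_0=0$, then $x$ also solves the problem on $K_{\rho'}$, and Lemma 3.1 gives $x=x'$. If $\lambda_0>0$, then $\|x\|=\rho$. Take $y=x'$ and use the Minty inequality $\langle Ax,x-x'\rangle\ge0$ to obtain $\langle x,x'-x\rangle\ge0$. This proves (4.1).

*The distance.* For $i\ge1$ with $\omega_i>0$, take $x_i\in\mathrm{Sol}(A,K_{\rho_i})$. By Lemma 3.2, $\|x_i-z_i\|\le\theta^3$, so $x_i$ has positive residual. Since $\|w\|\le\bar\rho$ and $\min\{\bar\rho,\rho_i\}\ge\bar\rho\rho_i/R$, both alternatives in (4.1) imply

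$$\langle w,x_i\rangle\ge\|w\|^2\rho_i^2/R^2.$$

For $x_0:=0$ this inequality holds up to an error $R^2/m^2$. Put $\bar x=\sum_i\omega_ix_i$. Then $\|\bar x\|\le\bar\rho$, and Jensen's inequality gives $\langle w,\bar x\rangle\ge\|w\|^2\bar\rho^2/R^2-R^2/m^2$. Hence

$$\begin{aligned}\|w-\tfrac12\bar x\|^2&\le\|w\|^2\Big(1-\frac{\bar\rho^2}{R^2}\Big)+\frac{\bar\rho^2}4+\frac{R^2}{m^2}\\&\le\frac54\bar\rho^2-\frac{\bar\rho^4}{R^2}+\frac{R^2}{m^2}\le\frac{25}{64}R^2+\frac{R^2}{m^2}.\end{aligned}$$

It follows that $\|w-y_{n+1}\|\le\frac58R+R/m+\theta^3/2\le\frac23R$. Set $x_{n+1}^*=w$. □

**Lemma 4.3.** *Let $\Lambda_1=7m\Gamma/\theta$. If two states of level $n$ are at distance at most $\delta$ and $\|A-A'\|_C\le\delta$, then the next states are at distance at most $\Lambda_1\delta$. Using Algorithm 2 in Step 1 changes the next state by at most $\Lambda_1\xi$.*

*Proof.* By (3.7), $|\omega_i-\omega_i'|\le6\Gamma\delta/\theta$. Therefore

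$$|\bar\rho-\bar\rho'|=\Big|\sum_{i\ge1}(\omega_i-\omega_i')(\rho_i-\rho_0)\Big|\le6m\Gamma\delta/\theta.$$

Also,

$$\bar z-\bar z'=\sum_{i\ge0}\omega_i(z_i-z_i')+\sum_{i\ge1}(\omega_i-\omega_i')(z_i'-z_0').$$

The first sum has norm at most $\Gamma\delta$ by Lemma 3.4, and the second at most $6m\Gamma\delta/\theta$. This proves the first assertion. The same identities and Lemma 3.5 bound the computational error by $\xi+4m\xi/\theta\le\Lambda_1\xi$. □

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Assume Condition 1, let $A,A'$ satisfy Condition 2, and let $\varepsilon,\eta\in(0,1]$ and $x,x'\in C$. The map $S$ of Algorithm 1, rescaled to general $L$ and $D$, satisfies:*

*(i) $S(A,x)$ is an $\varepsilon$-solution, and $S(A,x)=x$ if $x$ solves $\mathrm{VI}(A,C)$;*

*(ii) for some $\Lambda\le\exp(c\log^2(2/\varepsilon))$ depending only on $\varepsilon$,*

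$$\|S(A,x)-S(A',x')\|\le\Lambda\max\{\|x-x'\|,\ L^{-1}\|A-A'\|_C\};$$

*(iii) Algorithms 1 and 2 compute a point of $C$ within $\eta D$ of $S(A,x)$ using at most $c\,\varepsilon^{-c}\log(2/\eta)$ exact evaluations of $A$.*

*Proof.* Take $L=D=1$. Lemmas 4.2 and 2.2(a) give $\operatorname{res}_A(y_J)\le8\theta+2R_J\le\varepsilon$. If $y_n$ solves $\mathrm{VI}(A,C)$, it is a penalized solution for every system in Step 1. Then $\chi_i=0$ for $i\ge1$, and $y_{n+1}=y_n$. This proves (i).

We have $J=O(\log(2/\varepsilon))$. Hence $\sigma^{-1}$, $\Gamma$, $\Lambda_1$ and $T_1$ are bounded by polynomials in $1/\varepsilon$. Lemma 4.3 gives (ii) with $\Lambda=\Lambda_1^J$.

For (iii), take $\xi=\eta/(J\Lambda)\le\sigma^3$. By Lemmas 4.1 and 4.3, the distance $E_n$ between the computed and exact states satisfies $E_{n+1}\le\Lambda_1(E_n+\xi)$, with $E_0=0$. Thus $E_J\le J\Lambda\xi=\eta$. The number of evaluations is at most $Jm(T_1+T_2+2)$, which has the stated form. □

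We turn to lower bounds. **For the rest of this section, $C=B(0,2)$, $L=1$, $D=4$, $0<\varepsilon<1/256$ and $0<\eta<1/24$.** Among the $1$-Lipschitz operators bounded by $4$ on $C$, let $\mathcal M$ be the monotone ones, $\mathcal P$ the pseudo-monotone ones, and $\mathcal Q$ the quasimonotone ones with a Minty solution on $C$. Then $\mathcal M\subset\mathcal P\subset\mathcal Q$.

The hard operators are rescaled monotone operators, like the test operator in [4, Example 5.3]. For $t\in[0,1]$ and a $\frac12$-Lipschitz map $G:H\to B(0,1)$, define

$$h_t(s)=\max\{t\min(s,1),\ \min(s,\tfrac18-s)\},\qquad\Phi_t(v)=h_t(\|v\|)\frac v{\|v\|},$$

$$A_{G,t}\,x=\tfrac12\Phi_t(x-Gx),$$

with $\Phi_t(0)=0$. The function $h_t$ is $1$-Lipschitz and $0\le h_t(s)\le s$, so $\Phi_t$ is nonexpansive. At each point, $A_{G,t}$ is a nonnegative multiple of the monotone operator $I-G$, and the multiple is positive if $t>0$. Thus $A_{G,t}\in\mathcal P$ for $t>0$. Also $A_{G,0}\in\mathcal Q$, the fixed point of $G$ being a Minty solution. On all of $H$ we have $\|A_{G,t}x-A_{G,t'}x\|\le|t-t'|/2$.

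**Lemma 4.4.** *For $t\in[t_0,1]$, let $x(t)$ be an $\varepsilon$-solution for $A_{G,t}$. Suppose that, for some $\delta>0$, $|t-t'|\le\delta$ implies $\|x(t)-x(t')\|\le\eta$. Then $\|x(t)-Gx(t)\|<1/32$ for all $t\in[t_0,1]$.*

*Proof.* Put $s(t)=\|x(t)-Gx(t)\|$. For $x\in C$, the point $x-A_{G,t}x$ lies on the segment $[x,Gx]\subset C$. So the residual of $x(t)$ equals $h_t(s(t))/2$, and it is less than $1/64$. Hence $s(t)\notin[1/32,3/32]$, and $s(1)<1/32$. A step of length at most $\delta$ changes $s(t)$ by at most $3\eta/2<1/16$. Thus $s(t)$ cannot cross the excluded interval. □

The next proof gives two runs independent noisy views of one point. The fact that they cannot agree on a nearby query is related to the obstruction to extracting common randomness [16].

**Theorem 4.2.** *For every $N\ge1$ there is $d_0(N)$ such that the following holds when $d_0(N)\le\dim H\le\infty$. If an $N$-evaluation method is $\eta$-stable on $\mathcal P$ and returns an $\varepsilon$-solution for every $A\in\mathcal P$, then*

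$$\eta\ge\tfrac13\,50^{-N}.$$

*In particular, in infinite dimension no such method is uniformly continuous in $A$.*

*Proof.* Let $q=1/50$ and $t=\min\{\delta,1\}$, with $\delta$ from Definition 2.2. Identify $\mathbb R^d$ with a subspace of $H$.

*Two random curves.* Choose $x^*=u_{N+1}$ uniformly in $\{\pm d^{-1/2}\}^d$. For $k=N,\dots,1$, obtain $u_k$ from $u_{k+1}$ by changing each sign independently with probability $q^{2k}/4$. Let $U:[0,q]\to B(0,1)$ be the piecewise affine curve with $U(0)=x^*$ and $U(q^k)=u_k$ for $1\le k\le N$. Construct $u_k'$ and $U'$ in the same way, independently given $x^*$. By the law of large numbers, both curves are $2$-Lipschitz with probability tending to one as $d\to\infty$.

*Two runs.* Answer the $i$-th query $x_i$ of the method by

$$\tfrac12\Phi_t(x_i-U(\nu_i)),\qquad\nu_i=\max_{j\le i}\big(q^j-\tfrac14\|x_i-x_j\|\big)\in[q^i,q].$$

Call the output $x_{N+1}$. Each $x_i$ is a function of $u_1,\dots,u_{i-1}$. Define $x_1',\dots,x_{N+1}'$ likewise from $U'$. We claim that, with probability tending to one, for all $i,l\le N+1$,

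$$x_i,x_l'\in B(x^*,\tfrac12)\quad\Longrightarrow\quad\|x_i-x_l'\|\ge\tfrac13q^{\min(i,l)-1}.\tag{4.2}$$

Points of norm greater than $2$ are irrelevant to (4.2), so replace them by $0$ while proving it. Suppose that, under some conditioning, a vector $f$ with $\|f\|\le2$ is fixed and $\zeta$ has independent centered coordinates bounded by $2d^{-1/2}$. Then $\mathbb E\langle f,\zeta\rangle^2\le16/d$. Below, $o(1)$ denotes convergence to zero in probability, uniformly over all methods.

By symmetry, assume $i\le l$. For $i=1$ we have $\langle x_1,x^*\rangle=o(1)$, so the premise fails. For $i=k+1\ge2$, put

$$a=\prod_{j=k}^N(1-q^{2j}/2),\qquad\zeta=u_k-ax^*.$$

Conditioning on $x^*$ and $U'$ gives $\langle x_l',\zeta\rangle=o(1)$. Given $u_1,\dots,u_k$, the vector $x^*$ has independent coordinates and mean $au_k$, so $\langle x_i,x^*-au_k\rangle=o(1)$. The premise of (4.2) gives $\langle x_i,x^*\rangle\ge1/2$. Hence

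$$\langle x_i-x_l',\zeta\rangle=(a^{-1}-a)\langle x_i,x^*\rangle+o(1)\ge\tfrac12(1-a^2)+o(1).$$

Since $\|\zeta\|^2=1-a^2+o(1)$ and $1-a^2\ge\frac34q^{2k}$, claim (4.2) follows. Fix $d=d_0(N)$ large, and fix an outcome for which (4.2) holds and both curves are $2$-Lipschitz.

*Two operators.* Let

$$\nu(x)=\max\Big\{0,\ \max_{j\le N}\big(q^j-\tfrac14\|x-x_j\|\big)\Big\}.$$

This function is $\frac14$-Lipschitz, satisfies $\nu(x_i)=\nu_i$ for $i\le N$, and vanishes outside the balls $B(x_j,4q^j)$. Call such a ball *near* if it meets $B(x^*,1/4)$. Define $\tilde\nu$ like $\nu$, using only the near balls. Define $\nu'$ and $\tilde\nu'$ from the second run.

A near ball of one run meets no ball of the other. Otherwise the two centers, with indices $i$ and $l$, would lie within $1/4+12q<1/2$ of $x^*$ and within $8q^{\min(i,l)}$ of each other, contrary to (4.2). Put

$$G_1=U\circ\nu+U'\circ\tilde\nu'-x^*,\qquad G_2=U\circ\tilde\nu+U'\circ\nu'-x^*.$$

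By disjointness, each of these maps coincides locally with one of its first two terms. Both are therefore $\fr12$-Lipschitz, with values in $B(0,1)\cap B(x^*,2q)$. Moreover, the two runs are exactly the runs of the method on $A_{G_1,t}$ and $A_{G_2,t}$.

The two operators agree on $B(x^*,1/4)$. Outside this ball, $\|x-G_1x\|$ and $\|x-G_2x\|$ exceed $1/8$, so both operators have norm at most $t/2$. They therefore differ by at most $\delta$, and stability gives $\|x_{N+1}-x_{N+1}'\|\le\eta$.

By Lemma 4.4, both outputs lie within $1/32+2q$ of $x^*$. Applying (4.2) with $i=l=N+1$ gives $\eta\ge q^N/3$. □

**Theorem 4.3.** *Suppose that an $N$-evaluation method has one of the following properties.*

*(a) It is $\eta$-stable on $\mathcal Q$ and returns an $\varepsilon$-solution for every $A\in\mathcal Q$.*

*(b) There is $\delta>0$ such that, for every $A\in\mathcal P$, each run with evaluation errors at most $\delta$ returns an $\varepsilon$-solution, and any two such runs return points at distance at most $\eta$.*

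*Then $d=\dim H$ is finite and $N\ge8^d-1$.*

*Proof.* Let $x_1,\dots,x_N$ be the queries, and $x_{N+1}$ the output, when every answer is zero. Fix $x^*\in B(0,1)$ and let $G\equiv x^*$. Take $t_0=0$ in case (a) and $t_0=\min\{\delta,1\}$ in case (b).

Lemma 4.4 applies to the exact runs on $A_{G,t}$, $t\in[t_0,1]$. In case (b), this is because an exact run for $t$ is an admissible inexact run for every $t'$ with $|t-t'|\le\delta$. Thus every admissible run on $A_{G,t_0}$ ends within $1/32+\eta<1/8$ of $x^*$.

If $\|x_i-x^*\|\ge1/8$ for all $i\le N$, then the zero answers are admissible for $A_{G,t_0}$, and so $\|x_{N+1}-x^*\|<1/8$. Hence $N+1$ balls of radius $1/8$ cover $B(0,1)$. This forces finite dimension, and comparison of volumes gives $N+1\ge8^d$. □

**Corollary 4.1.** *Fix $\varepsilon$ as above. Let $N(\mathcal A,\eta)$ be the least number of evaluations of an $\eta$-stable method that returns $\varepsilon$-solutions on the class $\mathcal A$. Then:*

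*(i) $N(\mathcal M,\eta)$ is bounded independently of $\eta$ and $H$;*

*(ii) $N(\mathcal P,\eta)=\Theta(\log(1/\eta))$ as $\eta\to0$ if $\dim H=\infty$, and the upper bound holds uniformly in $H$;*

*(iii) for fixed $\eta$, $N(\mathcal Q,\eta)=e^{\Theta(d)}$ if $H=\mathbb R^d$, and it is infinite if $\dim H=\infty$.*

*Proof.* The lower bounds are Theorems 4.2 and 4.3. For the upper bounds, rescale to $L=D=1$ and fix $x_0\in C$. Part (ii) follows from Theorem 4.1, applied with $\varepsilon/2$ and accuracy $\min\{\eta/3,\varepsilon/4\}$. The other two bounds use standard constructions.

For (i), the map

$$x\mapsto P_C\big(x-\tfrac\varepsilon8(Ax+\tfrac\varepsilon2(x-x_0))\big)$$

is a contraction on $C$ with factor $1-\varepsilon^2/32$. Its fixed point has residual at most $\varepsilon/2$, so $O(\varepsilon^{-2}\log(2/\varepsilon))$ iterations suffice. Every iterate is $(4/\varepsilon)$-Lipschitz in $A$.

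For (iii), let $f(x)=\sup_{y\in C}\langle Ay,x-y\rangle$. This convex function vanishes at a Minty solution. Taking $y=(x+P_C(x-Ax))/2$ gives $f(x)\ge\operatorname{res}_A(x)^2/4$. Hence the minimizer of $f+\frac{\varepsilon^2}{16}\|\cdot-x_0\|^2$ on $C$ has residual at most $\varepsilon/2$.

Restricting $y$ to an $h$-net of $C$ and changing $A$ by at most $\delta$ changes $f$ by at most $2h+\delta$. By strong convexity, the minimizer moves by at most $4\sqrt{2h+\delta}/\varepsilon$. So at most $(3/h)^d$ evaluations suffice, with $h\le1$ depending only on $\varepsilon$ and $\eta$. □

## 5. EXAMPLES

In both examples $H=\mathbb R$, $C=[-2,2]$ and $L=1$.

**Example 5.1.** For $x=1$ and any proximal parameter $\gamma\ge32$, no choice of solution of (1.4) is continuous on $\mathcal P$. Consider the operators

$$A_{t,\kappa}z=\tfrac12\operatorname{sign}(z)\max\{t\min(|z|,1),\ \kappa\min(|z|,\tfrac18-|z|)\},\qquad0<t\le1,\quad0\le\kappa\le1.$$

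The solutions of (1.4) are the points $z\in[0,1]$ with $\gamma A_{t,\kappa}z=1-z$.

For $t=\kappa=1$, the only solution is $2/(\gamma+2)<1/16$. Decrease $t$ to $1/\gamma$. The point $1/16$ is never a solution, so a continuous branch stays below it. Next decrease $\kappa$ to zero. No point of $[1/8,1/2]$ is a solution, so the branch stays below $1/8$. But for $\kappa=0$ the only solution is $2/3$.

**Example 5.2.** Let $0<\varepsilon<1/256$. Consider a method that always returns an $\varepsilon$-solution, starts at $1$, and returns its starting point if that point passes the test (1.2). This is the usual way to stop (1.3) and its inertial variants.

For $G\equiv0$ and $0<t\le8\varepsilon$, the method returns $1$ on $A_{G,t}$. By Lemma 4.4, it is not $\eta$-stable on $\mathcal P$ for any $\eta<1/24$. A stable method must therefore sometimes leave a point that is already an $\varepsilon$-solution. This is why Algorithm 1 looks for the last radius with a large residual rather than the first radius with a small one.

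## 6. CONCLUSION

Lipschitz pseudo-monotone variational inequalities on bounded sets admit a dimension-free Lipschitz substitute for the proximal step, computable with polynomially many exact evaluations. For deterministic methods on a ball, the cost of stability separates monotone, pseudo-monotone and quasimonotone problems.

The dependence on the stability tolerance $\eta$ is optimal in the pseudo-monotone case. We do not claim this for the dependence on $\varepsilon$: the polynomial in Theorem 4.1(iii) has large degree, and the algorithm is not intended for practical use as it stands. It remains open whether the quasi-polynomial Lipschitz constant can be made polynomial.
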